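# PIVOTAL REFRESH: CONFORMAL RECALIBRATION AFTER MODEL UPDATES WITH AN EXACT RANK LAW AND ASYMPTOTICALLY OPTIMAL COST

Claude

*Autonomous unpublished manuscript*

## Abstract

After a model update, cached calibration scores indicate which examples are worth reevaluating, but choosing examples this way destroys exchangeability. We show that the cache can be used without losing exactness. We construct randomized thresholds whose rank among all $n$ updated scores has the same known law for every cache and every update. For exchangeable data, an independent update and no ties, marginal coverage is then exactly $1-\alpha$.

For iid data with continuous updated scores, we determine the cost. When $n^{-1/2}\ll\epsilon\ll1$, asymptotically normal coverage error of scale $\epsilon$ takes $(\sigma^2+o(1))/\epsilon^2$ expected forward passes. Here $\sigma$ is the mean conditional standard deviation of the new coverage indicator given the cached score. The construction does not know the distribution, and no black-box procedure with a fixed rank law has a smaller constant at any distribution. In finite samples, under a monotonicity condition and with a large enough cache, we match a lower bound for all training-conditionally valid black-box procedures up to an absolute constant. Finally, all coverage levels can be refreshed together, with an exact joint rank law, in $\widetilde O(1/\epsilon+\tau/\epsilon^2)$ expected passes for $\epsilon\gtrsim n^{-1/2}$, where $\tau$ is the probability that the update reverses a random pair. This is worst-case optimal up to logarithms.

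## 1 Introduction

Split conformal prediction is exact because its threshold is an order statistic whose rank is chosen without looking at the data (Vovk et al., 2022). That fact determines both its marginal coverage and the law of its coverage given the calibration sample (Vovk, 2012). Fine-tuning, quantization and pruning all change the scores, and recovering the same order statistic then takes one forward pass per calibration example.

Two shortcuts are available. A mini split rescores a small uniform subsample, which keeps the exact guarantee but ignores the cached scores. Statistical rank transport (Anonymous, 2027) uses the cached order to isolate a boundary block. It pays with a failure probability, a conservative rank allowance and the cost of rescoring the whole block. That work recommends the mini split when only marginal validity is needed. It leaves open how many forward passes are necessary and whether using the cache must cost exactness.

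We answer both questions by simulating full recalibration at a random rank. The procedure never learns the rank of the score it returns, yet that rank has a prescribed law whatever the updated model does. A misleading cache increases the number of forward passes and leaves the rank law unchanged.

We prove three results. First, for arbitrary scores, a rank with a logistic perturbation of any scale can be sampled exactly, at a cost that adapts to the update (Theorem 4). Second, for iid data with continuous updated scores, exactness is free to first order. An exact procedure attains the variance of optimally allocated sampling at every distribution, for errors that vanish more slowly than $n^{-1/2}$ (Theorem 7). Under monotonicity and with a large enough cache, optimality also holds in finite samples up to an absolute constant (Theorem 6). Third, all coverage levels can be refreshed together, with a cost bound governed by the number of pairs the update reverses (Theorem 9).

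## 2 Related work and problem setup

The recalibration problem and the use of the cached order come from Anonymous (2027). Yu et al. (2026) recover an unchanged conformal threshold from partial label verification, in a setting where unverified information can be certified irrelevant. Here an unevaluated score is unrestricted.

Our variance target is the classical allocation of Neyman (1934). It appears in adaptive stratification (Carpentier & Munos, 2011) and in stratified and active forms of prediction-powered inference (Angelopoulos et al., 2023; Fisch et al., 2024; Zrnic & Candès, 2024). Those methods give asymptotic or conservative guarantees. Bhattacharyya & Barber (2024) bound the coverage loss of conformal prediction with stratified samples. Our contribution is to reach the Neyman variance with an exactly known, distribution-free error law.

Exactly known error laws are available for normal means (Stein, 1945) and for the relative error of a Bernoulli mean (Huber, 2017). Our basic sampler adapts the exchange algorithm (Murray et al., 2006), the two-coin method (Gonçalves et al., 2017) and Poisson minibatching (Zhang et al., 2020). The last has a similar linear-plus-quadratic cost, expressed through bounds supplied in advance. We also use rejection to turn one family of laws into a Gaussian family, in the spirit of Brennan et al. (2018), and the binary-tree counter of Dwork et al. (2010) and Chan et al. (2011). Our lower bounds use the change of measure familiar from bandits (Kaufmann et al., 2016).

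Let $a_i$ and $b_i$ be the reference and updated scores of calibration example $i$. Index the examples so that $a_1\le\dots\le a_n$, ordering ties at random. A *procedure* sees every $a_i$, requests values $b_i$ adaptively and returns a threshold $\widehat q$. Its prediction set contains the labels whose updated score is at most $\widehat q$. Its cost $M\le n$ is the number of distinct scores requested. Other computation is free, and real arithmetic is exact.

Let $\pi(i)$ be the rank of $b_i$, with ties broken by index. Put $b_{(0)}=-\infty$, $b_{(n+1)}=+\infty$ and $p=1-\alpha$. The letters $C$ and $c$ denote positive absolute constants.

A procedure is a **pivotal refresh** if it returns $b_{(R)}$, where the law of $R\in\{0,\dots,n+1\}$ is the same for all score vectors $a,b$. Full recalibration and the mini split are examples.

In the *iid model*, the pairs $(a_i,b_i)$ are iid from $P$ before sorting, and $F$ is the CDF of $b$. Thus $F(\widehat q)$ is the training-conditional coverage. We call $P$ *continuous* if $F$ is continuous.

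**Proposition 1 (Coverage of a pivotal refresh).** *Suppose the calibration and test examples are exchangeable and the update is independent of them. A pivotal refresh has marginal coverage at least $\mathbb ER/(n+1)$, with equality if the updated scores are almost surely distinct. In the iid model with continuous $P$, the law of $F(\widehat q)$ is the mixture of $\mathrm{Beta}(R,n+1-R)$ over the law of $R$, with point masses at $0$ and $1$ for the extreme ranks.*

For continuous $P$, choose $q$ with $F(q)=p$ and define

$$\eta(a)=\mathbb P(b\le q\mid a),\qquad \sigma=\mathbb E\sqrt{\eta(a)(1-\eta(a))},\qquad \kappa=\inf_\phi\mathbb E|\eta(a)-\phi(a)|,\tag{1}$$

where $\phi$ ranges over nonincreasing maps into $[0,1]$. We have $\kappa=0$ whenever $b$ is stochastically increasing in $a$, for example when $b$ is a nondecreasing transport of $a$ plus independent noise.

## 3 An exact rank law from the cached order

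### 3.1 Looks and exact tilting

A *look* at $u\in(0,n]$ requests $b_{\lceil u\rceil}$. Its *position* is

$$\rho(u)=\pi(\lceil u\rceil)-\lceil u\rceil+u .$$

The map $\rho$ is a measure-preserving bijection of $(0,n]$, and the score seen is $b_{(\lceil\rho(u)\rceil)}$. Positions are unknown, but the positions of two looks can be compared. We add two sentinel looks at positions $0$ and $n$, with scores $-\infty$ and $+\infty$. A *batch of intensity $g$* is a fresh Poisson process of looks with that intensity.

Let $f:(0,n]\to\{-1,0,1\}$ be a function whose value at $u$ is revealed by a look, and put $\mu=\int f$. Given a probability measure $\omega$ on $[0,\lambda]$, we want to sample the *tilted law*, proportional to $e^{t\mu}\omega(dt)$. Fix a positive step function $g$. One round proceeds as follows.

1. Compute $\widehat\mu=\sum f(u)/g(u)$ over a batch of intensity $g$.
2. Draw $t$ from the law proportional to $e^{t\widehat\mu}\omega(dt)$.
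3. Thin a batch of intensity $g+\lambda$ to intensity $g+\lambda-t$ on $\{f=1\}$, to $g+t$ on $\{f=-1\}$, and to zero elsewhere.
4. Accept $t$ with probability $\min(\ell_0,\ell_\lambda)/\ell_t$, where, with products over the retained looks,

$$\ell_x=e^{x\widehat\mu}\prod_{f(u)=1}(g(u)+\lambda-x)\prod_{f(u)=-1}(g(u)+x).$$

The acceptance ratio is at most one because $\ell_x$ is log-concave in $x$.

**Proposition 2 (Exact tilting).** *An accepted $t$ has exactly the tilted law. With $v=\lambda^2\int|f|/g$, a round accepts with probability at least $\frac12\exp(-v/4-\sqrt v)$.*

Since every $g$ gives the correct law, we are free to learn it. Fix a target $k\in[0,n]$, and put $H=\lceil\log_2n\rceil$ and $w_h=2^{-h}n$. Partition $(0,n]$ into shells $\mathcal S_h=\{w_h/2<|u-k|\le w_h\}$ for $0\le h<H$, and $\mathcal S_H=\{|u-k|\le w_H\}$. Define

$$\mathcal N(f)=\sum_{h=0}^H\Big(w_h\int_{\mathcal S_h}|f|\Big)^{1/2}.\tag{2}$$

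**Corollary 3 (Self-tuning).** *For any $\omega$ on an interval of length $\lambda$, the tilted law can be sampled exactly with at most $C(\lambda n+\lambda^2\mathcal N(f)^2)$ expected looks, without knowledge of $\mathcal N(f)$.*

### 3.2 From a logistic coin to a threshold

Let $L$ be standard logistic, with CDF $G(x)=1/(1+e^{-x})$. Given a look at position $x$, further looks reveal

$$f_x(u)=\mathbf 1\{\rho(u)\le x\}-\mathbf 1\{u\le k\},\qquad\text{and}\qquad\int f_x=x-k .$$

Tilting the uniform law on $\{0,1/s\}$ therefore flips a coin with heads probability exactly $G((x-k)/s)$.

A *scan at scale $s$* starts from any look, flips its coin and draws a batch of intensity $1/s$. On tails, it moves upward through the batch in order of position, flips each look's coin and stops at the first heads. On heads, it moves downward and stops at the first tails. If it runs out of looks, it returns the sentinel at that end.

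The *logistic refresh* performs scans at scales $2^Js,2^{J-1}s,\dots,s$, where $J\ge0$ is least with $2^Js\ge n$. The first scan starts at a sentinel, and each later scan starts from the previous output.

**Theorem 4 (Logistic refresh).** *Let $k\in[0,n]$, $s>0$ and $N=\mathcal N(f_k)$. For all score vectors, the logistic refresh returns $b_{(R)}$ with*

$$R\overset d=\min\{n+1,\max\{0,\lceil k+sL\rceil\}\},\qquad \mathbb EM\le C\Big(\frac ns+\frac{N^2}{s^2}\Big).\tag{3}$$

**Corollary 5 (Exact coverage).** *If $s+1\le(n+1)\min(\alpha,p)$, there is a unique $k\in[0,n]$ with $\sum_{j=0}^nG((k-j)/s)=(n+1)p$. This choice gives $\mathbb ER=(n+1)p$. In the iid model with continuous $P$,*

$$\mathbb EF(\widehat q)=1-\alpha,\qquad \operatorname{Var}F(\widehat q)\le\frac{\alpha(1-\alpha)}{n+2}+\frac{(2s+1)^2}{(n+1)(n+2)} .$$

The first variance term is the usual variance of full recalibration. Taking $s$ to be a small multiple of $\sqrt{n\alpha(1-\alpha)}$ makes the second term a small fraction of it.

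### 3.3 Expected work

Only examples that cross rank $k$ contribute to $N$. Suppose all but $V$ of them lie in a contiguous cached block $B$ containing the integer $k$. Summing (2) over the shells that meet $B$, and applying Cauchy–Schwarz to the exceptions, gives

$$N\le6|B|+\sqrt{2nV}.$$

This applies to the block and violation count of Anonymous (2027) on the event that the violations stay within their allowance. At $s=\sqrt n$, our cost is $O(\sqrt n+V+|B|^2/n)$, whereas rank transport pays at least $|B|$.

## 4 The optimal cost of one threshold

This section uses the iid model.

### 4.1 Training-conditional guarantees in finite samples

**Theorem 6 (Matching bounds at each distribution).** *Let $\alpha\le1/2$, $0<\epsilon\le\alpha/4$ and $0<\delta\le1/16$.*

*(a) If $n\ge32\epsilon^{-2}\log(4/\delta)$, there is a pivotal refresh with $\mathbb P\{F(\widehat q)\ge p\}\ge1-\delta$ for every $P$. For continuous $P$, it also satisfies $\mathbb P\{p\le F(\widehat q)\le p+\epsilon\}\ge1-\delta$ and*

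$$\mathbb E_PM\le C\Big(\frac1\epsilon+\frac{\sigma^2+\kappa}{\epsilon^2}\Big)\log\frac1\delta .$$

*(b) Suppose a procedure, pivotal or not, has $\mathbb P\{F(\widehat q)\ge p\}\ge1-\delta$ under every continuous law. At every continuous $P$ for which $\mathbb P\{F(\widehat q)\le p+\epsilon\}\ge1/2$,*

$$\mathbb E_PM\ge c\Big(\frac1\epsilon+\frac{\sigma^2}{\epsilon^2}\Big)\log\frac1\delta .$$

The bounds match when $\kappa=0$, even though the competitor in (b) may be designed for the particular $P$. The procedure in (a) is the median of $O(\log(1/\delta))$ logistic refreshes.

### 4.2 The sharp constant

The next result removes both the unspecified constant and the monotonicity condition. Fix $\alpha\in(0,1)$ and a sequence with $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. Say that a sequence of pivotal refreshes *has precision $\epsilon_n$* if $(R/n-p)/\epsilon_n$ converges in law to a standard normal. Then $(F(\widehat q)-p)/\epsilon_n$ has the same limit for continuous $P$.

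**Theorem 7 (Exactness is free to first order).**

*(a) There is a sequence of pivotal refreshes with precision $\epsilon_n$ and $\mathbb ER=(n+1)p$ for every $n$, such that for every continuous $P$,*

$$\epsilon_n^2\,\mathbb E_PM\longrightarrow\sigma^2 .$$

*(b) Every sequence of pivotal refreshes with precision $\epsilon_n$ has $\liminf\epsilon_n^2\,\mathbb E_PM\ge\sigma^2$ at every continuous $P$.*

A mini split needs $(\alpha(1-\alpha)+o(1))/\epsilon_n^2$ passes for this precision. By Jensen's inequality, $\sigma^2\le\alpha(1-\alpha)$, with equality only when $\eta$ is constant. The mini split is therefore asymptotically suboptimal whenever the cache says anything about the coverage event, even if exact marginal validity is required.

For example, if the update moves each score's population quantile by at most $w$, then $\sigma\le w$. At $\alpha=0.1$ and $w=0.03$, the limiting saving is at least a factor of 100.

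### 4.3 Why the rank law must change

One might hope to reproduce the Beta law of ordinary split conformal prediction itself. Its tails are too light for that to be cheap.

**Proposition 8 (The Beta law has linear cost).** *Let $\alpha\le1/2$ and $j=\lceil(m+1)p\rceil\le m$. If a procedure has $F(\widehat q)\sim\mathrm{Beta}(j,m+1-j)$ under every continuous law, then $\mathbb E_PM\ge m/23-1/2$ at every continuous $P$, including those with $b=a$.*

## 5 Refreshing all levels together

Conformal p-values need a threshold at every level. Refreshing levels separately would pay the term $n/s$ once per level, but the work can be shared. Let $\mathcal I$ be the number of pairs $i<j$ with $\pi(i)>\pi(j)$.

**Theorem 9 (All-level refresh).** *For $1\le s\le n/2$, there is a procedure returning nondecreasing thresholds $\widehat q_\beta=b_{(R_\beta)}$, $\beta\in(0,1)$, with the following properties for all score vectors.*

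1. *The law of the process $(R_\beta)$ depends only on $(n,s)$, and $\mathbb ER_\beta=(n+1)\beta$.*
2. *For each $\delta\in(0,1)$, $\sup_\beta|R_\beta-(n+1)\beta|\le Cs\log(2n/\delta)$ with probability at least $1-\delta$.*
3. *$\mathbb EM\le C\log^5(2n)\,(n/s+\mathcal I/s^2)$.*

Under the assumptions of Proposition 1, $\inf\{1-\beta:b_{\rm test}>\widehat q_\beta\}$, with $\inf\emptyset=1$, is a valid p-value. It is exactly uniform in the absence of ties.

In the iid model, $\mathbb E\mathcal I=\tau\binom n2$, where $\tau$ is the probability that the update reverses two independent examples. Let $P$ be continuous and $Cn^{-1/2}\le\epsilon\le1$, and take $s=cn\epsilon/\log(2n)$. Theorem 9 and the Dvoretzky–Kiefer–Wolfowitz inequality give $\sup_\beta|F(\widehat q_\beta)-\beta|\le\epsilon$ with probability at least $3/4$, at expected cost $\widetilde O(1/\epsilon+\tau/\epsilon^2)$. Here $\widetilde O$ hides powers of $\log n$. At the accuracy of full recalibration, the cost is $\widetilde O(\sqrt n+\tau n)$.

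For integer $1/w$, divide $(0,1]$ into cells of length $w$. Under the law $P_w$, let $a$ be uniform and let $b$ be uniform on the cell containing $a$. This law has $\tau=w/2$.

**Proposition 10 (All-level lower bound).** *Let $\epsilon\le1/12$. Suppose a procedure has $\mathbb P\{|F(\widehat q_\beta)-\beta|\le\epsilon\}\ge3/4$ for every $\beta$ under every continuous law. Then $\mathbb E_{P_w}M\ge c(1/\epsilon+w/\epsilon^2)$.*

The same law has $\sigma\le w/2$ and $\kappa=0$ at every level. For such local updates, the $\epsilon^{-2}$ term is quadratic in the update size for one threshold and linear for all thresholds.

## 6 Discussion, Limitations, and Conclusion

A cached order can guide recalibration while the returned rank remains independent of the data. Validity then follows from ordinary split conformal theory, and the quality of the cache affects only the cost. Under the conditions above, that cost is governed by $\sigma^2$ for one threshold and, in the worst case, by $\tau$ for all thresholds.

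The results are theoretical, and we report no experiments. The finite-sample constants are not optimized, and Theorem 7 gives no rate of convergence, so we claim no speedup at a particular cache size. Costs are bounded in expectation. Abandoning an expensive run can change the rank law, although finishing one never costs more than full recalibration.

The lower bounds concern procedures that see only cached scores and requested updated scores. Access to model internals could reduce the cost. Finally, the rank laws hold for arbitrary scores, but coverage still requires exchangeable data and an update independent of the calibration and test examples.

## A Proofs for the logistic refresh

We use standard properties of Poisson processes (Last & Penrose, 2017). In particular, a process of intensity $\gamma$ has density $\exp(\int(1-\gamma))\prod_u\gamma(u)$ relative to a unit-rate process. The functional $\mathcal N$ is subadditive and monotone in $|f|$. Since $\sum w_h\le2n$, Cauchy–Schwarz gives

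$$\mathcal N(f)^2\le2n\int|f| .\tag{4}$$

*Proof of Proposition 1.* The conditional law of $R$ given all examples is fixed, so $R$ is independent of them. At a fixed rank $r$, split conformal coverage is at least $r/(n+1)$, with equality in the absence of ties. For continuous iid scores, $F(b_{(r)})\sim\mathrm{Beta}(r,n+1-r)$. Average over $R$. □

*Proof of Proposition 2.* Condition on $\widehat\mu$ and put $D=\mu-\widehat\mu$. The retained process has total intensity equal to a constant minus $t\mu$. Its density on $\{f\ne0\}$ is therefore $Q_t=Ke^{tD}\ell_t$, where $K$ does not depend on $t$. The probability of accepting $t$ is

$$Ke^{tD}\int\min(\ell_0,\ell_\lambda).$$

Multiplying by the proposal $e^{t\widehat\mu}\omega(dt)$ gives a constant multiple of $e^{t\mu}\omega(dt)$.

The same acceptance probability equals $\int\min(e^{tD}Q_0,e^{(t-\lambda)D}Q_\lambda)$, which is at least $e^{-\lambda|D|}\int\min(Q_0,Q_\lambda)$. By Cauchy–Schwarz and the Poisson density formula,

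$$\int\min(Q_0,Q_\lambda)\ge\frac12\Big(\int\sqrt{Q_0Q_\lambda}\Big)^2=\frac12\exp\Big(-\int|f|\big(\sqrt{g+\lambda}-\sqrt g\big)^2\Big)\ge\frac12e^{-v/4}.$$

Finally, $\widehat\mu$ is unbiased with variance $\int|f|/g$, so $\mathbb E\lambda|D|\le\sqrt v$. Jensen's inequality completes the proof. □

*Proof of Corollary 3.* Translate $\omega$ to $[0,\lambda]$. Write $d_h=\int_{\mathcal S_h}|f|$ and $N=\mathcal N(f)$. Before each round, draw a pilot batch of intensity $\gamma_h=\lambda2^{h/2}$ on $\mathcal S_h$. Since $|\mathcal S_h|\le2w_h$, it has at most $7\lambda n$ expected looks. Let $X_h$ count its looks in $\mathcal S_h$ with $f\ne0$, and set

$$\widehat d_h=\frac{X_h+1}{\gamma_h},\qquad\widehat N=\sum_h\sqrt{w_h\widehat d_h},\qquad g=\lambda^2\widehat N\sqrt{\widehat d_h/w_h}\quad\text{on }\mathcal S_h .$$

Then $\int g\le2\lambda^2\widehat N^2$. Minkowski's inequality gives

$$\|\widehat N\|_2\le\sum_h\sqrt{w_h(d_h+1/\gamma_h)}\le N+3\sqrt{n/\lambda}.$$

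Hence a round uses at most $C(\lambda n+\lambda^2N^2)$ expected looks.

If $N=0$, then $v=0$. Otherwise $v=Y/\widehat N$, where $Y=\sum_hd_h(w_h/\widehat d_h)^{1/2}$. Cauchy–Schwarz gives $N^2\le Y\widehat N$, so $v\le Y^2/N^2$. As $X_h$ is Poisson, $\mathbb E[1/\widehat d_h]\le1/d_h$ whenever $d_h>0$. Minkowski's inequality then gives $\|Y\|_2\le N$, and thus $\mathbb Ev\le1$.

By Proposition 2 and Jensen's inequality, a round accepts with probability at least $\frac12e^{-5/4}>\frac18$. Repeat independent rounds until one accepts. The accepted law is correct for every pilot, and Wald's identity bounds the cost. □

**Lemma 11 (Scan law).** *Run a scan on the whole real line from any $x_0$, using a Poisson process of rate $1/s$ and independent coins with heads probability $G((x-k)/s)$. Its stopping point $X$ has the law of $k+sL$.*

*Proof.* Write $G_k(x)=G((x-k)/s)$. Points marked heads form a Poisson process of intensity $G_k(x)/s=-\frac{d}{dx}\log(1-G_k(x))$. For $x\ge x_0$,

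$$\mathbb P(X>x)=(1-G_k(x_0))\cdot\frac{1-G_k(x)}{1-G_k(x_0)}=1-G_k(x).$$

Points marked tails have intensity $\frac{d}{dx}\log G_k(x)$, so likewise $\mathbb P(X<x)=G_k(x)$ for $x\le x_0$. □

*Proof of Theorem 4.* Since $\rho$ preserves measure, the positions in a batch of intensity $1/s$ form a Poisson process of that rate. By Lemma 11, a scan returns position $k+sL$ clipped to $[0,n]$, whatever its start. This proves the rank law.

Put $\lambda=1/s$ and $W=\lambda n+\lambda^2N^2$. Since $\int|f_x-f_k|=|x-k|$, equation (4) gives $\mathcal N(f_x)\le N+\sqrt{2n|x-k|}$. The coin at $x$ therefore uses at most $CW(1+\lambda|x-k|)$ expected looks.

Whether the scan reaches $x$ depends only on earlier points. By the Mecke formula, a scan from $x_0$ has expected cost at most

$$\lambda n+CW\,\mathbb E\Big[1+\lambda|x_0-k|+\lambda\Big|\int_{x_0}^{X}(1+\lambda|x-k|)\,dx\Big|\Big]\le CW\big(1+\lambda^2\mathbb E(x_0-k)^2\big).$$

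The first scan has $\lambda|x_0-k|\le1$. Each later scan starts from an output at twice its scale, so $\lambda^2\mathbb E(x_0-k)^2\le4\mathbb EL^2$. Summing over the scales $2^js$ proves the cost bound. □

*Proof of Corollary 5.* We have $\mathbb ER=\sum_{j=0}^n\mathbb P(k+sL>j)=\sum_{j=0}^nG((k-j)/s)$, which is continuous and strictly increasing in $k$. At $k=0$ it is at most $1/2+s\log2$. By symmetry, at $k=n$ it is at least $n+1/2-s\log2$. This gives the unique solution. Proposition 1 and the law of total variance yield

$$\operatorname{Var}F(\widehat q)=\frac{p(1-p)}{n+2}+\frac{\operatorname{Var}R}{(n+1)(n+2)} .$$

The standard deviation of $L$ is below $2$, rounding adds at most $1/2$, and clipping does not increase it. □

## B Proofs of optimality

Write $a$ as its quantile function evaluated at a uniform variable $U$, so that the cache is sorted by the $U_i$. We regard functions of $a$ as functions on $[0,1]$ when convenient. Let $K=\#\{i:b_i\le q\}\sim\mathrm{Bin}(n,p)$. We use the inequality

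$$\big|\sqrt{x(1-x)}-\sqrt{y(1-y)}\big|\le\sqrt{|x-y|}.\tag{5}$$

### B.1 The finite-sample upper bound

**Lemma 12.** *For continuous $P$, $\mathbb E\,\mathcal N(f_k)^2\le Cn^2(\sigma^2+\kappa+|k/n-p|+n^{-1/2})$.*

*Proof.* Fix a nonincreasing $\phi$ and put $\kappa'=\|\eta-\phi\|_1$. Let $e(u)=|\phi(u/n)-\mathbf 1\{u\le k\}|$ on $(0,n]$, extended by zero. With $i=\lceil u\rceil$, we have $\rho(u)\le K$ exactly when $b_i\le q$. Hence $\mathbb E|f_k(u)|$ is at most

$$e(u)+\mathbb E\big|\mathbf 1\{\rho(u)\le k\}-\mathbf 1\{\rho(u)\le K\}\big|+\mathbb E|\eta-\phi|(U_{(i)})+\mathbb E|\phi(U_{(i)})-\phi(u/n)| .$$

The second and third terms integrate to $\mathbb E|K-k|$ and $n\kappa'$. If $\phi$ is the indicator of an initial interval of length $x$, the fourth integrates to $\mathbb E|\mathrm{Bin}(n,x)-nx|\le\sqrt n/2$. Every $\phi$ is a mixture of such indicators, so the same bound holds in general. Minkowski's inequality and (4) give

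$$\|\mathcal N(f_k)\|_2\le\mathcal N(\mathbb E|f_k|)\le\mathcal N(e)+\sqrt{2n(|k-np|+\sqrt n+n\kappa')} .$$

The function $e$ is nonincreasing in the distance from $k$ on each side. For $h<H$, the right half of $\mathcal S_h$ therefore contributes at most

$$w_h\sqrt{e(k+w_h/2)}\le4\int_{k+w_h/4}^{k+w_h/2}\sqrt e .$$

The left half is similar, so $\mathcal N(e)\le4\int\sqrt e+2$.

Let $\psi=\min(\phi,1-\phi)$, and choose $x_*\in[0,1]$ with $\phi\ge1/2$ to its left and $\phi\le1/2$ to its right. Then $|\phi-\mathbf 1_{[0,x_*]}|=\psi$ almost everywhere, and so $|x_*-p|\le\int\psi+\kappa'$. It follows that

$$\frac1n\int\sqrt e\le\int\sqrt\psi+|k/n-x_*|\le2\int\sqrt\psi+\kappa'+|k/n-p| .$$

Finally, $\psi\le2\eta(1-\eta)+|\eta-\phi|$ gives $\int\sqrt\psi\le\sqrt2\,\sigma+\sqrt{\kappa'}$. Combine these bounds and let $\kappa'\downarrow\kappa$. □

*Proof of Theorem 6(a).* Take $k=n(p+\epsilon/2)$ and $s=n\epsilon/20$. Return the median of $J$ independent logistic refreshes, where $J$ is the least odd integer with $4^{-J}\le\delta/2$. This procedure is pivotal. Since $\mathbb P(|L|>5)<1/64$, except with probability $2^J64^{-J/2}\le\delta/2$ its rank satisfies

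$$p+\epsilon/4\le R/n\le p+3\epsilon/4+1/n .$$

The empirical CDF obeys $\mathbb P(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990), which is at most $\delta/2$ at $x=\epsilon/8$. Also $F_n(b_{(R)})\ge R/n$, with equality for continuous $P$, and $1/n\le\epsilon/8$. This proves both coverage statements. The cost follows from Theorem 4 and Lemma 12, because $n^{-1/2}\le\epsilon$. □

### B.2 Lower bounds

Fix continuous $P$ and a real $t$, and let $\zeta(a)=\mathbb P(b\le t\mid a)$. Given $0\le\Delta(a)\le\zeta(a)$, define $P'$ by rescaling the conditional law of $b$ on each side of $t$ so that $\zeta$ becomes $\zeta-\Delta$. Where $\zeta=1$, place the moved mass uniformly on $(t,t+1)$. Then $P'$ is continuous, has the same law of $a$, and satisfies $F'(t)=F(t)-\mathbb E\Delta$. Write $\mathrm{kl}$ for Bernoulli relative entropy.

**Lemma 13 (Change of measure).** *The relative entropy between the laws of a procedure's output under $P$ and under $P'$ is at most $\mathbb E_P\sum_{i\text{ requested}}\mathrm{kl}(\zeta(a_i),\zeta(a_i)-\Delta(a_i))$.*

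*Proof.* Given the cache, the $b_i$ are independent, and the two conditional laws of $b_i$ have the displayed divergence. Apply the chain rule to the sequence of distinct requests, followed by data processing. □

We also use three elementary bounds:

- $\mathrm{kl}(x,y)\ge\frac12\log\frac1{4\delta}$ when $x\ge\frac12$ and $y\le\delta$.
- $\mathrm{kl}(x,(1-\gamma)x)\le-\log(1-\gamma)$, which is at most $2\gamma$ for $\gamma\le\frac12$.
- $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

*Proof of Theorem 6(b).* Let $t$ be the largest number with $F(t)=p+\epsilon$. Then $\{\widehat q\le t\}$ has $P$-probability at least $1/2$. If $\mathbb E\Delta>\epsilon$, then $F'(t)<p$, so this event has $P'$-probability at most $\delta$. Lemma 13 gives

$$\mathbb E_PM\cdot\sup_a\mathrm{kl}(\zeta,\zeta-\Delta)\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac14\log\tfrac1\delta .$$

The choice $\Delta=4\epsilon\zeta$ has divergence at most $8\epsilon$. It proves the claim when $\sigma<8\sqrt\epsilon$.

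Otherwise put $v=\sqrt{\zeta(1-\zeta)}$, $\theta=2\epsilon/\sigma\le\sqrt\epsilon/4$ and $\Delta=\theta v\mathbf 1\{v\ge2\theta\}$. Since $\mathbb E|\zeta-\eta|=\epsilon$, equation (5) gives

$$\mathbb E\Delta\ge\theta(\sigma-\sqrt\epsilon-2\theta)>\epsilon .$$

Moreover $\Delta\le\zeta/2$, so the divergence is at most $2\theta^2=8\epsilon^2/\sigma^2$. In this case $\sigma^2/\epsilon^2\ge1/\epsilon$, and the claim follows. □

*Proof of Theorem 7(b).* Write $\epsilon=\epsilon_n$. By Proposition 1 and $n^{-1/2}=o(\epsilon)$, the variable $(F'(\widehat q)-p)/\epsilon$ is asymptotically standard normal under any sequence of continuous laws $P'$.

Fix $\gamma>0$. Take $t=q$, $v=\sqrt{\eta(1-\eta)}$ and $\Delta=\epsilon v\mathbf 1\{v\ge\gamma\}$, and put $\sigma_\gamma=\mathbb E[v\mathbf 1\{v\ge\gamma\}]$. Then $dP'/dP=1+O(\epsilon)$ uniformly, so

$$F'(x)-p=-\epsilon\sigma_\gamma+(1+O(\epsilon))(F(x)-p).$$

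Thus $(F(\widehat q)-p)/\epsilon$ has a unit-variance normal limit, with mean $0$ under $P$ and mean $\sigma_\gamma$ under $P'$. Each request has divergence at most $(1+o(1))\epsilon^2/2$.

Relative entropy is jointly lower semicontinuous under weak convergence (Posner, 1975). Lemma 13 therefore gives $\liminf\epsilon^2\mathbb E_PM/2\ge\sigma_\gamma^2/2$. Let $\gamma\downarrow0$. □

*Proof of Proposition 8.* Choose $t$ such that $\{\widehat q\le t\}$ has $P$-probability at least $1/2$, and take $\Delta=3\zeta/4$. Then $F'(t)\le1/4$, so the event has $P'$-probability at most $\mathbb P\{\mathrm{Bin}(m,1/4)\ge m/2\}\le e^{-m/8}$. Lemma 13 gives $\mathbb E_PM\log4\ge m/16-\log2$. □

*Proof of Proposition 10.* At level $\beta$, take $t=\beta+\epsilon$. If $\mathbb E\Delta\ge3\epsilon$, then $\{\widehat q_\beta\le t\}$ has probability at least $3/4$ under $P_w$ and at most $1/4$ under $P'$. The divergence is then at least $\frac12\log3$.

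Taking $\beta=1/2$ and $\Delta=6\epsilon\zeta$ gives $\mathbb EM\ge c/\epsilon$, which suffices if $w<8\epsilon$. Otherwise let $\beta$ be the midpoint of a cell, and let $\Delta=3\epsilon/w$ on that cell and zero elsewhere. On the cell, $\zeta=1/2+\epsilon/w$, and each request has divergence at most $48\epsilon^2/w^2$. So each of the $1/w$ cells receives at least $cw^2/\epsilon^2$ expected requests under $P_w$. □

### B.3 The sharp upper bound

*Proof of Theorem 7(a).* Write $\epsilon=\epsilon_n$ and $s=n\epsilon$. Fix an integer $A\ge3$ and a target $k$ with $|k-np|\le s$. Until the last paragraph, $A$ is fixed, and all $O$ and $o$ terms are uniform in $k$, the scores and $P$.

**Step 1: the rank law.** The procedure has three stages.

1. Use Theorem 4 to obtain a look at position $r$, distributed as $k+AsL$ clipped to $[0,n]$.
2. Draw $z$ from the normal law with mean $r$ and variance $s^2$, conditioned on $|z-k|\le A^2s$.
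3. Draw a batch of intensity $A^4/s$. Move from $r$ through $\lceil A^4|k-z|/s\rceil$ of its looks, upward if $k>z$ and downward otherwise, stopping at a sentinel if necessary.

Steps 2 and 3 below implement the second stage exactly. The law of the final position $X$ then depends only on $(n,k,s,A)$, so the procedure is pivotal.

Ignore the boundaries for a moment. Then $(X-k)/s$ has a symmetric law with finite variance that depends only on $A$. It equals $(r-z)/s$ plus a Gamma fluctuation of mean square at most $2A^{-2}$. As $A\to\infty$, we have $|r-k|\le A^2s/2$ with probability tending to one, and the conditioning in the second stage becomes negligible. So this law tends to the standard normal.

For fixed $A$, Chebyshev's inequality shows that a boundary is met with probability $O(\epsilon^2)$. Since $|R-X|\le1$, it follows that $\mathbb ER=k+o(s)$.

**Step 2: a fallback for $z$.** With $z=k+s^2t$, the required density of $t$ is proportional to $e^{t(r-k)}e^{-s^2t^2/2}$ on $|t|\le A^2/s$. This is a tilted law for $f_r$. By Corollary 3 and (4), it can be sampled exactly with at most $CA^4/\epsilon^2$ expected looks. We do so only if the following attempt rejects.

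**Step 3: an efficient attempt.** Divide $(0,n]$ into $A$ equal cells, and let $\eta_h$ be the fraction of cell $h$ on which $\rho\le r$. A *label* from cell $h$ is the value of $\mathbf 1\{\rho(u)\le r\}$ at a uniform look in the cell, flipped with probability $1/A$. Its mean is $\theta_h=1/A+(1-2/A)\eta_h$, and

$$r/n=\Big(\sum_h\theta_h-1\Big)\Big/(A-2).$$

Let $y_h$ be the mean of $\lceil\epsilon^{-1.9}\rceil$ pilot labels, clipped to $[1/A,1-1/A]$. Set

$$v_h=\sqrt{y_h(1-y_h)},\qquad V=\frac{\sum_hv_h}{A-2},\qquad m_h=\frac{v_hV}{(A-2)\epsilon^2},$$

so that $\sum_hm_h=V^2/\epsilon^2$.

Each cell has two classes of labels. For $j=(h,1)$, put $\theta_j=\theta_h$, $y_j=y_h$ and $c_j=v_h^2/(A-2)$. For $j=(h,0)$, put $\theta_j=1-\theta_h$, $y_j=1-y_h$ and $c_j=-v_h^2/(A-2)$. Let $\nu_j=m_hy_j$, $d_j=\theta_j/y_j-1$ and $c_0=(\sum_hy_h-1)/(A-2)$. Direct substitution gives

$$c_0+\sum_jc_jd_j=r/n,\qquad\sum_jc_j^2/\nu_j=\epsilon^2 .\tag{6}$$

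In each cell, draw fresh labels at the times of a unit-rate Poisson process. Let $T_j$ be the time of the $\lceil\nu_j\rceil$th label of class $j$. By Poisson splitting, the $T_j$ are independent Gamma variables with rates $\theta_j$. Hence $D_j=1-y_jT_j/\nu_j$ has density proportional to

$$(1-D_j)^{\lceil\nu_j\rceil-1}e^{\nu_j(1+d_j)D_j},\qquad D_j<1 .$$

Define the known functions

$$\Psi(D)=-\sum_j\Big[\nu_jD_j+\tfrac12\nu_jD_j^2+(\lceil\nu_j\rceil-1)\log(1-D_j)\Big],$$

$$Z=c_0+\sum_jc_jD_j,\qquad D_j^\perp=D_j-\frac{c_j(Z-c_0)}{\nu_j\epsilon^2},$$

and the set

$$E=\{D:|Z-k/n|\le A^2\epsilon,\ \|D^\perp\|_\infty\le\epsilon^{0.9}\}.$$

Reject if $E\not\subseteq\{\|D\|_\infty\le\epsilon^{0.8}\}$. Otherwise accept with probability $\mathbf 1_E(D)\exp(\Psi(D)-\sup_E\Psi)$, and on acceptance return $z=nZ$.

Multiplying the density by $e^{\Psi}$ shows that an accepted $D$ is a vector of independent normals, with means $d_j$ and variances $1/\nu_j$, conditioned on $E$. Before conditioning, (6) shows that $Z$ has mean $r/n$ and variance $\epsilon^2$. It also shows that $Z$ is uncorrelated with $D^\perp$, hence independent of it. The set $E$ restricts $Z$ and $D^\perp$ separately. Therefore an accepted $z$ has exactly the required law, for every $r$ and every pilot.

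**Step 4: rejection probability and cost.** With probability $1-o(1)$, both $|r-k|/n$ and every $|y_h-\theta_h|$ are at most $\epsilon^{0.92}$. Condition on such values.

Since $\nu_j\asymp\epsilon^{-2}$ and $|c_0-k/n|=O(\epsilon^{0.92})$, the set $E$ lies in a ball of radius $O(\epsilon^{0.9})$ about zero. The inclusion test therefore passes for large $n$. On $E$,

$$|\Psi|\le\sum_j(\nu_j|D_j|^3+2|D_j|)=o(1).$$

Each $D_j$ has mean $d_j+O(\epsilon^{1.84})$ and variance $(1+o(1))/\nu_j$. Hence $\|D^\perp\|_\infty\le\epsilon^{0.9}$ with probability $1-o(1)$. By (6) and the central limit theorem for Gamma variables, $(Z-r/n)/\epsilon$ tends in law to a standard normal $\xi$. The overall rejection probability is thus at most

$$\mathbb P(A|L|+|\xi|\ge A^2)+o(1)\le Ce^{-A/2}+o(1).$$

The expected number of fresh labels from cell $h$ is $\mathbb E\max(T_{(h,0)},T_{(h,1)})$. This is $(1+o(1))m_h$ for the values just considered, and it is always $O(\epsilon^{-2})$. The first stage costs at most $C\epsilon^{-2}(A^{-2}+o(1))$. The pilot and the third stage cost $o(\epsilon^{-2})$. Altogether,

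$$\epsilon^2\mathbb EM\le\mathbb EV^2+C(A^{-2}+A^4e^{-A/2})+o(1).\tag{7}$$

**Step 5: passing to the population.** Let $\bar\eta_h$ be the average of $\eta$ over $((h-1)/A,h/A]$, and let $\bar\eta^A$ be the resulting step function. The measure of $\{u\le nx:\rho(u)\le r\}$ differs from $\#\{i:U_i\le x,\ b_i\le q\}$ by at most

$$\big|\#\{i:U_i\le x\}-nx\big|+|K-r| .$$

That count is binomial with mean $n\int_0^x\eta$. It follows that $\mathbb E|\eta_h-\bar\eta_h|=o(1)$. Using (5), $|\theta_h-\eta_h|\le1/A$ and $V\le3/2$ in (7), we obtain

$$\epsilon^2\mathbb E_PM\le\sigma^2+C\|\eta-\bar\eta^A\|_1^{1/2}+CA^{-1/2}+o(1).$$

For large $n$, the targets $k=np\pm s/A$ give mean ranks on opposite sides of $(n+1)p$. These means do not depend on the scores, so we can randomize between the two targets to make $\mathbb ER=(n+1)p$.

Now let $A=A_n\to\infty$ slowly enough that this randomization remains possible and all the $o(1)$ terms, including those of Step 1, still vanish. Their uniformity lets us choose $A_n$ independently of $P$. For the finitely many remaining $n$, use full recalibration with a randomized rank of mean $(n+1)p$.

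The resulting sequence has precision $\epsilon_n$. Since $\bar\eta^A\to\eta$ in $L^1$, it satisfies $\limsup\epsilon_n^2\mathbb E_PM\le\sigma^2$. Part (b) gives the limit. □

## C Proof of the all-level refresh

*Proof of Theorem 9.* Put $\lambda=1/s$, $\Lambda=\log(2n)$, $J=\lceil\log_2(n/s)\rceil$ and $m=2^J-1$.

**Step 1: bins.** Draw $m$ iid uniform looks $u_1,\dots,u_m$, called pivots. Their sorted positions $r_1<\dots<r_m$ are uniform order statistics for every update. Set $r_0=0$ and $r_{m+1}=n$. Define

$$B_0(u)=\#\{j:u_j<u\},\qquad B_1(u)=\#\{j:\rho(u_j)<\rho(u)\},\qquad D=|B_1-B_0| .$$

The function $B_0$ is known, and a look reveals $B_1$. Only pivots whose order relative to $u$ is reversed contribute to $D(u)$, so

$$\mathbb E\int D\le2m\mathcal I/n\le4\mathcal I/s .\tag{8}$$

For each dyadic interval $I\subseteq\{0,\dots,m\}$, let $\mu_I$ be the measure of $\{B_1\in I\}$. It equals a known number plus $\int f_I$, where $f_I=\mathbf 1\{B_1\in I\}-\mathbf 1\{B_0\in I\}$. There are at most $4n$ such intervals.

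**Step 2: a common intensity.** Let $E_I=\{B_0\in I,\ |I|\le D<2|I|\}$, and let $e_I$ be its measure. These sets partition $\{D\ge1\}$, and $\sum_I|I|e_I\le\int D$. Draw a batch of intensity $16\Lambda/s$, let $X_I$ count its looks in $E_I$, and set

$$\widehat e_I=s+\frac{sX_I}{8\Lambda},\qquad g(u)=10J\lambda^2\sum_{I\ni B_0(u)}\widehat e_I\ \ge\lambda .$$

The Poisson lower-tail bound gives $\mathbb P(\widehat e_I<e_I)\le(2n)^{-2}$. Call the setup *good* if $\widehat e_I\ge e_I$ for all $I$ and every level set of $B_0$ has length at most $Cs\Lambda$. This has probability $1-O(1/n)$.

If $f_I(u)\ne0$, then $B_0(u)$ and $B_1(u)$ lie on opposite sides of one of the two ends of $I$. If also $2^l\le D(u)<2^{l+1}$, then $B_0(u)$ lies in one of at most five dyadic intervals of length $2^l$ near that end. So the support of $f_I$ is covered by at most $10J$ of the sets $E_{I'}$. In a good setup, $g\ge10J\lambda^2e_{I'}$ on $E_{I'}$, and therefore

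$$\lambda^2\int|f_I|/g\le1\quad\text{for every }I.\tag{9}$$

Given the pivots, $\mathbb E\widehat e_I=s+2e_I$. Together with (8), this yields

$$\mathbb E\Big[\mathbf 1_{\rm good}\int g\Big]\le C\Lambda^2\lambda\,\mathbb E\sum_I|I|\widehat e_I\le C\Lambda^3\Big(\frac ns+\frac{\mathcal I}{s^2}\Big).\tag{10}$$

**Step 3: exact noisy counts.** From one further batch of intensity $g$, form the importance-weighted estimate $x_I$ of each $\mu_I$. For any known $x$, a coin with heads probability $G((x-\mu_I)/s)$ is a two-point tilt for $-f_I$. Starting at $x_I$, run the scan of Lemma 11 on the real line, flipping these coins by Proposition 2.

Run the scans for all intervals of one length in parallel. For such intervals, the sets $\{f_I=1\}$ are disjoint, and so are the sets $\{f_I=-1\}$. A round uses two batches, and it needs them only on these sets. Four independent batches, two for each sign, therefore supply one round for every interval of that length. These rounds are mutually independent because Poisson processes are independent on disjoint sets.

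Given the setup and the starting points, the scans are thus independent. Each terminates almost surely, whether or not the setup is good. By Lemma 11, the outputs are $\mu_I+sL_I$, where the $L_I$ are iid logistic and independent of the pivots.

**Step 4: cost.** Consider a good setup. Since $g\ge\lambda$ and $e^x-1-x\le x^2$ for $|x|\le1$, equation (9) and the Poisson exponential formula give $\mathbb Ee^{\pm\lambda(x_I-\mu_I)}\le e$.

A scan visits at most a $\mathrm{Poisson}(\lambda|x_I-\mu_I|)$ number of points while approaching $\mu_I$. Every other point it visits stops it with probability at least $1/2$. Each round completes the current coin with probability at least $1/8$. Chernoff bounds show that the scan ends within $C\Lambda$ rounds, except with probability $O(n^{-2})$.

Outside an event of probability $O(1/n)$, the setup is good and all $J+1$ interval lengths finish within $C\Lambda$ rounds. By (10), those rounds use at most $C\Lambda^5(n/s+\mathcal I/s^2)$ expected looks, which also dominates the setup cost. On the exceptional event, $M\le n$. This proves property 3.

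**Step 5: thresholds.** For $1\le j\le m+1$, the set $\{0,\dots,j-1\}$ is a disjoint union of at most $J$ dyadic intervals whose $\mu_I$ sum to $r_j$. Adding their outputs gives $\widehat r_j=r_j+s\sum L_I$.

For real $y$, let $j(y)=\#\{j:\widehat r_j\le y\}$. Let $R(y)$ be the rank of the $j(y)$th smallest pivot, with ranks $0$ and $n+1$ when $j(y)$ is $0$ and $m+1$. The law of this process depends only on $(n,s)$. Its mean is nondecreasing with limits $0$ and $n+1$, and it is continuous because the $\widehat r_j$ have no atoms. Let $y_\beta$ be the least $y$ with $\mathbb ER(y)=(n+1)\beta$, and put $R_\beta=R(y_\beta)$. This proves property 1.

Finally, let

$$Z=1+\max_j|\widehat r_j-r_j|+\max_j(r_j-r_{j-1}).$$

For every $y$, the rank $R(y)$ is within $Z$ of $y$ clipped to $[0,n]$. Hence $\sup_\beta|R_\beta-(n+1)\beta|\le Z+\mathbb EZ$. Since $\mathbb Ee^{\pm L/2}<2$, the first maximum exceeds $x$ with probability at most $2\cdot4^Je^{-x/(2s)}$. Since $m\ge n/(2s)$, the second exceeds $x$ with probability at most $2^Je^{-x/(2s)}$. These bounds prove property 2. □
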